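# The sphere is the tightest tractable site-wise relaxation for MAP estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Leordeanu and Hebert approximate MAP labelings by moving the variables of each site from the simplex to a sphere. On the sphere, an energy with non-negative first and second order potentials can be maximized globally. We ask which other sets could take its place.

Let one fixed compact set $K\subset\mathbb R_+^L$ be imposed at every site. Without loss of generality it is convex and closed downward. If the coordinatewise squares of its points form a convex set, an averaged power iteration comes within a factor $L^{-1/(2T)}$ of the optimum in $T$ sweeps, on any graph. For every other $K$ the problem is APX-hard. Hence, unless P = NP, the sphere is the tightest relaxation of this form that can be solved to any accuracy in polynomial time.

Assuming the Unique Games Conjecture, we also show that for every $K$ it is NP-hard to beat relaxing and rescaling by more than a factor $O(\log^2L)$. Under the same assumption, the approximation threshold of the $\ell_p$ ball, for fixed $1<p<2$, is $(1+o(1))L^{1-2/p}/(p-1)$ as $L\to\infty$.

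## 1. Introduction

Many algorithms for MAP inference begin by enlarging the set of values that a site may take. Leordeanu and Hebert (2006) replace the $L$ indicator vectors of a site by all non-negative vectors of unit length. They solve the resulting problem by a power iteration and lose at most a factor $L$ in returning to the simplex. It is natural to hope for a set between the simplex and the sphere, such as an $\ell_p$ ball with $p<2$, that is still tractable and gives a tighter bound. We show that there is none unless P = NP. We do so by classifying all fixed site-wise constraint sets, for energies with non-negative potentials.

The tractability of the sphere comes from a hidden convexity. Baratchart, Berthod and Pottier (1998) used it for polynomials with non-negative coefficients under $\ell_p$ constraints. Nesterov (1998) and Zhang (2000) studied quadratic forms under convex constraints on the squared variables, where non-negative coefficients make the semidefinite relaxation exact. Such sets are called 2-convex (Lindenstrauss and Tzafriri, 1979). It is thus known that 2-convexity is sufficient. Our main result is that it is also necessary (Section 5).

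Nonlinear power methods go back to Boyd (1974). Bhaskara and Vijayaraghavan (2011) proved polynomial convergence for $q\to p$ norms of non-negative matrices with $q\ge p$, and Objois and Vladu (2025) gave a nearly linear time algorithm. Gautier, Hein and Tudisco (2020) treat general smooth monotone norms under a contraction condition involving the matrix. Our rate (Section 3) holds for all 2-convex site constraints. It needs no irreducibility or spectral gap, and it does not depend on the number of sites.

For the simplex, the best approximation ratio is $\Theta(\log L/L)$ under the Unique Games Conjecture (Khot, Kindler, Mossel and O'Donnell, 2007; Kindler, Kolla and Trevisan, 2016). We do not improve that ratio. For signed quadratic forms over general symmetric bodies, Bhattiprolu, Lee and Naor (2021) relate approximability to the type-2 constant. We show, under the same conjecture, that for non-negative energies the 2-convexity constant determines the ratio up to logarithmic factors (Section 6). For $\ell_p$ balls with fixed $1<p<2$ we determine the ratio asymptotically, including its leading constant (Section 7). We know of no earlier classification of these constraint sets, and of no earlier threshold in this range of $p$.

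## 2. Problem Formulation

There are $S$ sites and $L$ labels. Site $i$ carries a vector $x_i=(x_{ia})_a\in\mathbb R_+^L$. An *energy* is a function

$$E(x)=\frac12\sum_{ia;jb}Q_{ia;jb}\,x_{ia}x_{jb}+\sum_{ia}D_{ia}x_{ia},\tag{1}$$

where $Q$ is symmetric, $Q$ and $D$ are non-negative, and $Q_{ia;jb}=0$ when $i=j$. For a nonempty compact set $K\subset\mathbb R_+^L$, let $E_K$ be the maximum of $E$ subject to $x_i\in K$ for all $i$.

The set $K$ is fixed, and the input is $(Q,D)$. The MAP problem has $K=\{e_1,\dots,e_L\}$. The relaxed optimum of Leordeanu and Hebert is $E^*=E_K$ with $K$ the non-negative part of the unit sphere.

The energy is nondecreasing and is affine in each $x_i$. So $E_K$ is unchanged if we take the convex hull of $K$ and add all non-negative vectors below it. We may also delete coordinates that vanish on $K$. From now on $K$ is therefore a *corner*: a compact, convex, downward closed subset of $\mathbb R_+^L$ containing a strictly positive vector.

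Squares, square roots and inequalities of vectors are taken coordinatewise. Write $K^2=\{x^2:x\in K\}$. A corner is *2-convex* if $K^2$ is convex. The set

$$K^{(2)}=\{\sqrt y:\ y\in\operatorname{conv}K^2\}$$

is again a corner, because the square of an average is at most the average of the squares. It is the smallest 2-convex corner containing $K$. We define

$$\kappa=\kappa(K)=\min\{t:\ K^{(2)}\subseteq\sqrt t\,K\}.\tag{2}$$

Thus $\sqrt\kappa$ is the usual 2-convexity constant, and $\kappa=1$ exactly when $K$ is 2-convex.

For $1\le p\le2$ let $K_p=\{x\ge0:\|x\|_p\le1\}$. The set $K_p^2$ contains every $e_a$ and lies in $K_1$. Hence $K_p^{(2)}=K_2$ and $\kappa(K_p)=L^{2/p-1}$.

Real constants that depend only on $K$ appear in our reductions. All the gaps we prove are constant, so these constants can be replaced by sufficiently close rationals.

## 3. Global Optimum under 2-Convex Constraints

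Let $C$ be a 2-convex corner, and let $b_a=\max_{x\in C}x_a$. The algorithm is:

1. Set $x^{(0)}_{ia}=b_a/\sqrt L$.
2. For $t=0,\dots,T-1$, compute $v=Qx^{(t)}+D$. At every site, let $x_i^{(t+1)}$ be a maximizer of $\langle v_i,\cdot\rangle$ over $C$.
3. Return $\bar x=\sqrt{\big((x^{(T-1)})^2+(x^{(T)})^2\big)/2}$.

The points $x^{(0)}$ and $\bar x$ are feasible by 2-convexity. For $C=K_2$, steps 1 and 2 are the first stage of Leordeanu and Hebert, started from the uniform vector.

Step 3 cannot be omitted. On $K_2$ with $L=3$, take $E=x_{11}(x_{21}+x_{22})+(x_{12}+x_{13})x_{23}$. The iterates have period two and energy $4/3$, while the optimum is $\sqrt2$.

**Theorem 1:** For every 2-convex corner $C$, every energy and every $T\ge1$, we have $E(\bar x)\ge L^{-1/(2T)}E_C$.

So $\lceil(\ln L)/(2\epsilon)\rceil$ sweeps give relative error at most $\epsilon$. The proof telescopes a relative entropy, as in Arimoto (1972) and Birnbaum, Devanur and Xiao (2011). It rests on the following optimality condition.

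**Inequality 1:** Let $v\ge0$, and let $z$ maximize $\langle v,\cdot\rangle$ over a 2-convex corner $C$. Then $z_a>0$ whenever $v_a>0$, and

$$\sum_{a:\,v_a>0}\frac{v_a\,x_a^2}{z_a}\le\langle v,z\rangle\qquad\text{for all }x\in C.$$

**Proof:** By 2-convexity, the function $s\mapsto\sum_av_a\sqrt{(1-s)z_a^2+sx_a^2}$ on $[0,1]$ is largest at $s=0$. If $z_a=0<v_a$ for some $a$, a strictly positive $x$ would make its derivative at $0$ equal to $+\infty$. So there is no such $a$. The derivative at $0$ is then $\frac12\sum_{v_a>0}v_a(x_a^2-z_a^2)/z_a$, and it is at most zero. ∎

**Proof of Theorem 1:** Add a site $0$ with one coordinate, constrained to $[0,1]$ and held at $1$. Let $M$ be $Q$ bordered by $D$, so that $2E(x)=\langle x,Mx\rangle$. Step 2 says that $x^{(t+1)}$ maximizes $\langle\cdot,Mx^{(t)}\rangle$ site by site, and this also holds at site $0$.

We ignore indices whose row of $M$ is zero, and we assume that some remain. On the remaining indices all iterates are positive, by Inequality 1 and induction.

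Put $m_t=\langle x^{(t+1)},Mx^{(t)}\rangle$. Since $x^{(t)}$ is feasible, $m_{t+1}\ge\langle x^{(t)},Mx^{(t+1)}\rangle=m_t$.

Let $x^*$ be a global maximizer and let $m^*=2E_C$. The numbers

$$P(ia,jb)=M_{ia;jb}\,x^*_{ia}x^*_{jb}/m^*$$

form a symmetric probability distribution with marginal $\pi_{ia}=x^*_{ia}(Mx^*)_{ia}/m^*$. Define

$$\Psi_t=\sum_{ia:\,\pi_{ia}>0}\pi_{ia}\ln\big(x^{(t)}_{ia}/x^*_{ia}\big).$$

Apply Inequality 1 at each site with $x=x_i^*$, and then Jensen's inequality:

$$m_t\ \ge\ \sum_{ia;jb}M_{ia;jb}\,x^{(t)}_{jb}\frac{(x^*_{ia})^2}{x^{(t+1)}_{ia}}\ \ge\ m^*\,\mathbb E_P\!\left[\frac{x^{(t)}_{jb}}{x^*_{jb}}\cdot\frac{x^*_{ia}}{x^{(t+1)}_{ia}}\right]\ \ge\ m^*e^{\Psi_t-\Psi_{t+1}}.\tag{3}$$

We have $\Psi_0\ge-\frac12\ln L$, because $x^*_{ia}\le b_a$. Each $x_i^*$ maximizes $\langle\cdot,(Mx^*)_i\rangle$, so Jensen's inequality also gives

$$\Psi_T\le\ln\big(\langle x^{(T)},Mx^*\rangle/m^*\big)\le0.$$

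Multiplying (3) over $t<T$ and using the monotonicity of $m_t$, we get $m_{T-1}\ge L^{-1/(2T)}m^*$. Finally, Cauchy–Schwarz gives

$$\bar x_{ia}\bar x_{jb}\ge\tfrac12\big(x^{(T)}_{ia}x^{(T-1)}_{jb}+x^{(T-1)}_{ia}x^{(T)}_{jb}\big),$$

and therefore $2E(\bar x)\ge m_{T-1}$. ∎

## 4. Mapping the Relaxed Solution Back

For a general corner $K$, we run the algorithm on $C=K^{(2)}$ and divide the result by $\sqrt\kappa$. By (2) the new point is feasible for $K$, and

$$E(\bar x/\sqrt\kappa)\ \ge\ E(\bar x)/\kappa\ \ge\ L^{-1/(2T)}E_K/\kappa.\tag{4}$$

For the simplex this tends to the $1/L$ bound of Leordeanu and Hebert.

Step 2 assumes exact linear maximization over $C$, but polynomial time does not depend on it. Fix finitely many rational points of $K$ whose downward closed convex hull contains $(1-\epsilon)K$. In the variables $y=x^2$ the energy is concave. It can therefore be maximized to any accuracy with each $y_i$ in the convex hull of the squares of these points. Rescaling as in (4) shows that every ratio below $1/\kappa$ is attainable in polynomial time.

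We will use a dual description of $\kappa$. A *random point* of $K$ is a vector $X$ drawn uniformly from a finite list of points of $K$, with repetitions allowed. For $w\ge0$ and $1\le r\le2$, put

$$N_r(w)=\sup_X\sum_aw_a\|X_a\|_r,\qquad\|X_a\|_r=(\mathbb EX_a^r)^{1/r}.$$

Then $N_1(w)$ and $N_2(w)$ are the maxima of $\langle w,\cdot\rangle$ over $K$ and over $K^{(2)}$. A corner is determined by its maxima in non-negative directions, so

$$\sqrt\kappa=\max_{w\ge0,\ w\ne0}N_2(w)/N_1(w).\tag{5}$$

In particular $\kappa\le L$, since $\sum_aw_a\|X_a\|_2\le(L\,\mathbb E\langle w,X\rangle^2)^{1/2}$.

## 5. Hardness under All Other Constraints

**Theorem 2:** If the corner $K$ is not 2-convex, there is an $\epsilon>0$, depending on $K$, such that approximating $E_K$ within a factor $1-\epsilon$ is NP-hard.

We use heavy potentials to confine the sites to smaller and smaller subsets of $K$, until we reach one on which Max-Cut can be expressed. Confinement by heavy weights is standard for valued constraint problems on finite domains (see Thapper and Živný, 2016). The work lies in showing that a suitable subset always exists, even when $K$ is smooth and strictly convex.

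Let $W=E(1,\dots,1)$ be the total weight of an energy. Call a compact set $G\subset\mathbb R_+^L$ *hard* if, for some $\epsilon>0$, it is NP-hard to estimate $E_G$ with additive error $\epsilon W$. Here $G$ need not be a corner. If $\beta\ge1$ bounds the coordinates on $G$, then $E_G\le\beta^2W$. So it suffices to prove that $K$ is hard.

A *quadratic restriction* of $G$ is the set of maximizers on $G$ of $\sum_ac_ax_a^2$, for some $c\ge0$. A *linear restriction* is the set of maximizers on $G$ of $\langle w,x\rangle$, for some $w\ge0$.

**Lemma 1:** If a quadratic or linear restriction $G'$ of $G$ is hard, then $G$ is hard.

**Proof:** Let $\phi(x,x')$ be $\sum_ac_ax_ax'_a$ in the first case and $\langle w,x\rangle$ in the second. Let $m=\max_{x\in G}\phi(x,x)$. In the first case $\phi(x,x')\le\frac12(\phi(x,x)+\phi(x',x'))$. So in both cases $\phi\le m$ on $G\times G$, equality forces $x\in G'$, and equality holds when $x=x'\in G'$.

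By compactness, for each $\eta>0$ there is a constant $\lambda\ge0$ such that

$$\beta\operatorname{dist}_\infty(x,G')\le\eta+\lambda\,(m-\phi(x,x'))\qquad\text{for all }x,x'\in G.\tag{6}$$

Given an energy $E$, let $d_i=\sum_a(D_{ia}+\sum_{jb}Q_{ia;jb})$. Then $\sum_id_i\le2W$. Moving $x_i$ within $G$ by $\delta$ in the maximum norm changes $E$ by at most $\beta d_i\delta$.

Give each site $i$ a twin $i'$, and define the energy $E'=E+\lambda\sum_id_i\,\phi(x_i,x_{i'})$. Then

$$E_{G'}\ \le\ E'_G-\lambda m\sum_id_i\ \le\ E_{G'}+2\eta W.$$

For the left inequality, copy an optimal point for $G'$ onto the twins. For the right one, move every $x_i$ to a nearest point of $G'$ and use (6).

Take $\eta$ to be a quarter of the hardness constant of $G'$. The total weight of $E'$ is at most a constant times $W$. So a sufficiently accurate estimate of $E'_G$ solves the hard problem for $G'$. ∎

**Lemma 2:** Suppose that $\langle w,x\rangle$ is constant on $G$ for some $w\ge0$, and that some coordinate $a$ with $w_a>0$ is not constant on $G$. Then $G$ is hard.

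**Proof:** Put $t(x)=x_a$ and $u(x)=\sum_{b\ne a}w_bx_b/w_a$. On $G$ we have $t+u=\gamma$, a constant. Let $\bar t\pm\Delta$ be the extreme values of $t$, where $\Delta>0$, and let $\bar u=\gamma-\bar t\ge0$. Write $t_i=t(x_i)$ and $u_i=u(x_i)$.

Given a graph with $n_e$ edges, give each edge $ij$ the term

$$t_iu_j+\bar u\,u_i+\bar t\,t_j\ =\ \gamma^2-\bar t\bar u-(t_i-\bar t)(t_j-\bar t).$$

The left side shows that the sum of these terms is an energy, with $W=O(n_e)$. The right side is affine in each $t_i$, so the maximum is attained with every $t_i$ extreme. Hence

$$E_G=(\gamma^2-\bar t\bar u-\Delta^2)\,n_e+2\Delta^2\operatorname{MaxCut}.$$

Estimating Max-Cut within a small constant times $n_e$ is NP-hard (Håstad, 2001). ∎

**Proof of Theorem 2:** *Step 1: restriction to an ellipsoid.* By (5) and continuity, there is a strictly positive $w$ with $N_2(w)>N_1(w)$. Let $z$ maximize $\langle w,\cdot\rangle$ over $K^{(2)}$. Then $z\notin K$.

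By Inequality 1, $z$ is strictly positive. With $c_a=w_a/z_a>0$, the same inequality says that $z^2$ maximizes $\langle c,\cdot\rangle$ over $\operatorname{conv}K^2$. Let $F$ be the quadratic restriction of $K$ defined by $c$. Then $z^2\in\operatorname{conv}F^2$ but $z^2\notin F^2$. So $F^2$ is not convex, and $F$ lies on an ellipsoid $\sum_ac_ax_a^2=m$.

*Step 2: a minimal non-convex piece.* Consider the sets obtained from $F$ by zero or more quadratic restrictions. Among those whose square is not convex, choose $G$ so that $H=\operatorname{conv}G^2$ has the least dimension. This dimension is at least one.

We claim that $G^2$ contains the relative boundary of $H$. A point $y$ of that boundary maximizes over $H$ some linear function $\langle c',\cdot\rangle$ that is not constant on $H$. Since $\langle c,\cdot\rangle$ is constant on $H$ and $c>0$, we may add a multiple of $c$ to make $c'\ge0$.

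Let $G'$ be the quadratic restriction of $G$ defined by $c'$. Then $\operatorname{conv}(G')^2$ is a proper face of $H$ containing $y$. By minimality $(G')^2$ is convex, so $y\in(G')^2\subseteq G^2$. This proves the claim.

*Step 3: a linear function with two maximizers.* For $y\in H$, let $w(y)_a=c_a\sqrt{y_a}$, and let $A(y)$ be the linear restriction of $G$ defined by $w(y)$. Since $G$ lies on the ellipsoid, Cauchy–Schwarz gives $A(x^2)=\{x\}$ for every $x\in G$.

Suppose that every $A(y)$ is a single point. Then $y\mapsto A(y)^2$ has a closed graph and takes values in the compact set $G^2$, so it is continuous. It fixes $G^2$, and hence the relative boundary of $H$. It misses some $y_0\in H\setminus G^2$, which by Step 2 is a relative interior point. Composing with the radial projection from $y_0$ retracts $H$ onto its relative boundary. This contradicts Brouwer's no-retraction theorem. (The step is a variant of Motzkin's theorem that a closed non-convex set admits a point with two nearest points.)

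So some $A(y)$ contains two points, which differ in some coordinate $a$. This $y$ is not in $G^2$, so it lies in the relative interior of $H$. Coordinate $a$ is non-negative and not identically zero on $H$, so $y_a>0$ and $w(y)_a>0$.

Lemma 2 shows that $A(y)$ is hard. Repeated use of Lemma 1 shows that $G$, $F$ and $K$ are hard. ∎

This answers the opening question, instance by instance.

**Corollary:** Assume P ≠ NP. Let $K\subset\mathbb R_+^L$ be a compact set containing $e_1,\dots,e_L$. Suppose that for every $\epsilon>0$, $E_K$ can be approximated within $1-\epsilon$ in polynomial time. Then $E_K\ge E^*$ for every energy.

**Proof:** By Theorem 2, the corner generated by $K$ is 2-convex. It contains $K_1$, so it contains $K_1^{(2)}=K_2$. ∎

## 6. Constraint Dependent Upper Bound

We now show that the loss $\kappa$ in (4) is nearly unavoidable.

A unique game is a bipartite graph on $U\cup V$ with a permutation $\pi_{uv}$ of $[n]$ on each edge. A labeling $\ell$ satisfies the edge if $\ell(v)=\pi_{uv}(\ell(u))$. The Unique Games Conjecture (Khot, 2002) states that for every $\delta>0$ there is an $n$ for which it is NP-hard to distinguish games where a fraction $1-\delta$ of the edges can be satisfied from games where at most a fraction $\delta$ can. A proof has recently been announced (OpenAI, 2026). We keep the statement as an explicit hypothesis, abbreviated UGC.

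**Theorem 3:** Assume UGC. For every corner $K\subset\mathbb R_+^L$, it is NP-hard to approximate $E_K$ within any factor greater than $4e\ln(2L)\ln(e\kappa)/\kappa$.

The bound is informative when $\kappa$ exceeds the logarithmic factors. One logarithm is necessary, since the ratio $\Omega(\log L/L)$ is attainable on the simplex.

The reduction follows Khot, Kindler, Mossel and O'Donnell (2007). Its soundness combines invariance with hypercontractivity, as in Manurangsi, Nakkiran and Trevisan (2016). Those reductions use the symmetry of the labels to balance the test, and a general $K$ has no symmetry. We replace it by sorting each coordinate separately.

Give $[q]^n$ the uniform measure, and let $f=\sum_{J\subseteq[n]}f^J$ be the orthogonal (Efron–Stein) decomposition. The operator $\mathcal T_\rho f=\sum_J\rho^{|J|}f^J$ averages over resampling each coordinate independently with probability $1-\rho$. The low-degree influences are

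$$I_j^d(f)=\sum_{J\ni j,\ |J|\le d}\|f^J\|_2^2.$$

They are convex in $f$, each is at most $\|f\|_2^2$, and their sum is at most $d\|f\|_2^2$.

**Inequality 2:** Fix $q$, $R$, $\epsilon>0$, $1<r\le2$ and $0<\rho<r-1$. There are $d$ and $\tau>0$, independent of $n$, with the following property. If $f:[q]^n\to\mathbb R$ has $\|f\|_2\le R$ and $I_j^d(f)\le\tau$ for all $j$, then

$$\langle f,\mathcal T_\rho f\rangle\le\|f\|_r^2+\epsilon.$$

**Proof:** Let $\gamma=\sqrt{\rho/(r-1)}<1$, and let $g$ be the part of $\mathcal T_\gamma f$ of degree at most $d$. Then $\|g-\mathcal T_\gamma f\|_2\le\gamma^dR$, and $\mathcal T_\gamma$ contracts every norm. Hence

$$\|g\|_r\le\|f\|_r+\gamma^dR,\qquad\langle f,\mathcal T_\rho f\rangle\le\langle g,\mathcal T_{r-1}g\rangle+\gamma^{2d}R^2.$$

For each coordinate choose an orthonormal basis that includes the constant function, and write $g$ as a multilinear polynomial in the other basis functions. Let $\tilde g$ be the same polynomial in independent standard Gaussians. We use two published facts.

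- Gaussian hypercontractivity (Nelson, 1973) states that the Ornstein–Uhlenbeck operator with correlation $\sqrt{r-1}$ is a contraction from $L_r$ to $L_2$. It gives $\langle g,\mathcal T_{r-1}g\rangle\le\|\tilde g\|_r^2$.
- The invariance principle (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 3.18) applies to $g$, which has degree at most $d$, norm at most $R$ and influences at most $\tau$. It gives $|\mathbb E\psi(g)-\mathbb E\psi(\tilde g)|\le c_0\sqrt\tau$ for every $C^3$ function $\psi$ with bounded third derivative. The constant $c_0$ depends only on $q$, $d$, $R$ and $\sup|\psi'''|$.

The function $\psi(t)=(t^2+\eta^2)^{r/2}$ has bounded third derivative and satisfies $|t|^r\le\psi(t)\le|t|^r+\eta^r$. Therefore

$$\|\tilde g\|_r^r\le(\|f\|_r+\gamma^dR)^r+\eta^r+c_0\sqrt\tau.$$

Since $\|f\|_r\le R$, it remains to choose $d$ large, then $\eta$ small, then $\tau$ small. ∎

For a random point $X$ of $K$, let $X_a^\downarrow$ be the nonincreasing function on $(0,1)$ with the same distribution as $X_a$.

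**Lemma 3:** Assume UGC. Let $w\ge0$, let $1<r\le2$, and let $X$ be a random point of $K$ such that $h=\sum_aw_aX_a^\downarrow$ is not zero. It is NP-hard to approximate $E_K$ within any factor greater than

$$\frac{N_r(w)^2}{(r-1)\,\|h\|_2^2}.$$

**Proof:** Write $X$ as a map $[q]\to K$. For each $a$, choose a permutation $\sigma_a$ of $[q]$ such that $X_a(\sigma_a(k))$ is nonincreasing in $k$. We identify $h$ with the function $k\mapsto\sum_aw_aX_a(\sigma_a(k))$. Fix $0<\rho<r-1$ and $\epsilon>0$.

*Construction.* Given a unique game, create a site $(v,\omega)$ for each $v\in V$ and $\omega\in[q]^n$. Let $\sigma_a\omega$ be the result of applying $\sigma_a$ to every entry of $\omega$. Let $\omega^{uv}$ be the string with $\omega_j$ in position $\pi_{uv}(j)$. For an assignment $x$, define

$$f_v(\omega)=\sum_aw_a\,x_{(v,\sigma_a\omega),a},\qquad f_u(\omega)=\mathbb E_{v\mid u}\,f_v(\omega^{uv}),$$

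where the probabilities refer to a uniformly random edge $uv$. For two assignments $x$ and $x'$, with functions $f$ and $f'$, put

$$B(x,x')=\mathbb E_u\langle f_u,\mathcal T_\rho f'_u\rangle.$$

This bilinear form is symmetric and positive semidefinite, and its coefficients are non-negative. Our energy is $B(x,x')$, with $x$ and $x'$ on two disjoint copies of the sites, so that no site interacts with itself. It has polynomial size. By Cauchy–Schwarz, $E_K=\max_xB(x,x)$.

*Completeness.* Suppose that $\ell$ satisfies a fraction $1-\delta$ of the edges. Set $x_{(v,\omega)}=X(\omega_{\ell(v)})$. Then $f_v(\omega)=h(\omega_{\ell(v)})$. If $s_u$ is the fraction of satisfied edges at $u$, non-negativity gives $f_u(\omega)\ge s_uh(\omega_{\ell(u)})$. Hence

$$E_K\ge\mathbb E_us_u^2\cdot\rho\|h\|_2^2\ge(1-\delta)^2\rho\|h\|_2^2.$$

*Soundness.* Let $x$ be feasible. For uniform $\omega$, the vector $x_{(v,\omega)}$ is a random point of $K$, and each $\sigma_a$ preserves the measure. By the triangle inequality, all the functions $f_v$ and $f_u$ satisfy

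$$\|f\|_r\le N_r(w),\qquad\|f\|_2\le R:=N_2(w).$$

Take $d$ and $\tau$ from Inequality 2, and suppose that $B(x,x)\ge N_r(w)^2+2\epsilon$. Since $\langle f_u,\mathcal T_\rho f_u\rangle\le R^2$, with probability at least $\epsilon/R^2$ the vertex $u$ has a coordinate $j_u$ with $I^d_{j_u}(f_u)>\tau$.

For such a $u$, convexity gives $\mathbb E_{v\mid u}I^d_{\pi_{uv}(j_u)}(f_v)>\tau$. So on a fraction at least $\tau/(2R^2)$ of the edges at $u$, this influence is at least $\tau/2$. Each $f_v$ has at most $2dR^2/\tau$ coordinates of influence at least $\tau/2$.

Label $v$ by a random one of these coordinates, if there is one, and label $u$ by $j_u$. In expectation this satisfies a fraction at least $\epsilon\tau^2/(4dR^6)$ of the edges. That number does not depend on $n$. For smaller $\delta$, games of value at most $\delta$ therefore give $E_K<N_r(w)^2+2\epsilon$.

The lemma follows by letting $\rho\to r-1$, $\epsilon\to0$ and $\delta\to0$. ∎

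**Proof of Theorem 3:** By (5), choose $w$ with $N_1(w)=1$ and $N_2(w)=\sqrt\kappa$. Take $r=1+1/(2\ln(e\kappa))$ and $\theta=2/r-1$. Hölder's inequality, applied first to each $X_a$ and then to the sum over $a$, gives $N_r\le N_1^\theta N_2^{1-\theta}$. Thus

$$N_r(w)^2\le\kappa^{2(r-1)/r}\le e.\tag{7}$$

Next we bound $\|h\|_2$ from below. For a bounded nonincreasing $f\ge0$ on $(0,1)$, let $\Phi(u)=\int_0^uf(s)s^{-1/2}ds$. Then $\Phi(u)\ge2\sqrt u\,f(u)$, so $(\Phi^2)'\ge4f^2$ almost everywhere, and $\Phi(1)\ge2\|f\|_2$.

Apply this to each $w_aX_a^\downarrow$. Each of these functions is at most $N_1(w)=1$, so $h\le L$. Splitting the integral at $u=1/(4L^2)$ and using Cauchy–Schwarz on the upper part, we obtain

$$2\sum_aw_a\|X_a\|_2\ \le\ \int_0^1h(u)u^{-1/2}du\ \le\ 1+\|h\|_2\sqrt{2\ln(2L)}.$$

We can choose $X$ to bring the left side arbitrarily close to $2\sqrt\kappa$, which is at least $1+\sqrt\kappa$. So for any $\epsilon>0$, some $X$ gives $\|h\|_2^2\ge(1-\epsilon)\kappa/(2\ln(2L))$. Lemma 3 and (7) complete the proof. ∎

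## 7. Between the Simplex and the Sphere

On $K_p$, passing through the sphere gives the ratio $L^{1-2/p}$. For many labels, the best possible ratio is larger by the factor $1/(p-1)$.

**Theorem 4:** Let $1<p<2$ and $\kappa=L^{2/p-1}$.

(a) Assuming UGC, it is NP-hard to approximate $E_{K_p}$ within any factor greater than $\dfrac1{(p-1)\kappa}$.

(b) A randomized polynomial time algorithm finds a feasible point whose expected energy is at least

$$\frac{1-4e^{4/(p-1)}\kappa^{-1/4}}{(p-1)\kappa}\,E_{K_p}.$$

For fixed $p$, the two ratios agree asymptotically as $L\to\infty$.

**Proof of (a):** In Lemma 3 take $r=p$, $w=(1,\dots,1)$, and $X$ uniform on $e_1,\dots,e_L$. Then $h$ equals $L$ on $(0,1/L)$ and zero elsewhere, so $\|h\|_2^2=L$. Every random point $X'$ of $K_p$ has $\sum_a\|X'_a\|_p^p\le1$, so Hölder's inequality gives $N_p(w)\le L^{1-1/p}$. The resulting factor is at most $L^{1-2/p}/(p-1)$. ∎

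For (b) we perturb the lengths of a semidefinite solution by correlated Gaussians. Kindler, Kolla and Trevisan (2016) do this on the simplex with threshold functions. We use exponentials, which are the extremal functions of Nelson's inequality.

Put $s^2=1/(p-1)$, $\mu=\kappa^{p/2}=L^{1-p/2}$ and $\eta=\kappa^{-1/4}$. The algorithm is:

1. Maximize $\frac12\sum Q_{ia;jb}Y_{ia;jb}+\sum D_{ia}\sqrt{Y_{ia;ia}}$ over positive semidefinite matrices $Y$ with non-negative entries, subject at every site to
$$\sum_aY_{ia;ia}\le1,\qquad\sum_{a,b}Y_{ia;ib}^{\,p}\le1.$$
2. Let $z_{ia}=\sqrt{Y_{ia;ia}}$. Draw jointly Gaussian standard variables $g_{ia}$ with correlations $\rho_{ia;jb}=Y_{ia;jb}/(z_{ia}z_{jb})\in[0,1]$. Set $y_{ia}=z_{ia}\exp(sg_{ia}-ps^2/2)$. Indices with $z_{ia}=0$ get $y_{ia}=0$ and are omitted below.
3. If $\|y_i\|_p^p\le(1+\eta)\mu$, set $x_i=(1+\eta)^{-1/p}\kappa^{-1/2}y_i$. Otherwise call site $i$ *rejected* and set $x_i=0$.

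**Proof of (b):** We may assume $4e^{4s^2}\eta<1$, since otherwise the claim is trivial. Step 1 is a convex program. For every feasible $x$ the matrix $xx^T$ satisfies its constraints, so its value is at least $E_{K_p}$. The output of step 3 is feasible.

*Rejection is rare.* Fix a site and drop its index. We have $\mathbb Ey_a^p=z_a^p$, and the first constraint gives $\sum_az_a^p\le\mu$. By convexity, $e^{c\rho}-1\le\rho e^c$ for $\rho\in[0,1]$ and $c\ge0$. Hence

$$\operatorname{Var}\sum_ay_a^p=\sum_{a,b}z_a^pz_b^p\big(e^{p^2s^2\rho_{ab}}-1\big)\le e^{p^2s^2}\sum_{a,b}Y_{ab}(z_az_b)^{p-1}.$$

By Hölder's inequality and the second constraint, the last sum is at most

$$\Big(\sum_{a,b}Y_{ab}^p\Big)^{1/p}\Big(\sum_{a,b}z_a^pz_b^p\Big)^{1-1/p}\le\mu^{2-2/p}=\mu^2/\kappa.$$

Chebyshev's inequality bounds the probability of rejection by $e^{p^2s^2}/(\eta^2\kappa)\le e^{4s^2}\eta^2$.

*Each term gains the factor $1/(p-1)$.* Using $(p-1)s^2=1$ and $e^{t-1}\ge t$, we get

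$$\mathbb E[y_{ia}y_{jb}]=z_{ia}z_{jb}\exp(s^2\rho_{ia;jb}-1)\ge\frac{Y_{ia;jb}}{p-1},\qquad\mathbb Ey_{ia}=e^{-1/2}z_{ia}.\tag{8}$$

*Rejection costs little.* Let $Z$ be $y_{ia}y_{jb}$ or $y_{ia}$. Then $\ln Z$ is Gaussian with variance at most $4s^2$, so $\|Z\|_2\le e^{2s^2}\mathbb EZ$. The event that a site involved in $Z$ is rejected has probability at most $2e^{4s^2}\eta^2$. By Cauchy–Schwarz, it carries at most a fraction $\sqrt2\,e^{4s^2}\eta$ of $\mathbb EZ$.

Also $(1+\eta)^{-2/p}\ge1-2\eta$. Put $\zeta=1-(2+\sqrt2\,e^{4s^2})\eta$. Then (8) yields

$$\mathbb E[x_{ia}x_{jb}]\ge\frac{\zeta\,Y_{ia;jb}}{(p-1)\kappa},\qquad\mathbb Ex_{ia}\ge\frac{\zeta\,z_{ia}}{\sqrt{e\kappa}}\ge\frac{\zeta\,z_{ia}}{(p-1)\kappa}.$$

The last step holds because our assumption gives $\kappa>e^{16s^2}\ge es^4$.

Summing with the non-negative weights $Q$ and $D$ proves the ratio $\zeta/((p-1)\kappa)$. Since $\zeta>1-4e^{4s^2}\eta$, there is room for the errors of solving step 1 and of sampling to finite precision. ∎

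## 8. Conclusions

For non-negative second order energies with a fixed constraint set at every site, the averaged power iteration approaches the global optimum when the set is 2-convex. In every other case the problem is APX-hard. Unless P = NP, the sphere is therefore the tightest tractable choice, and a better bound on the MAP value must come from a relaxation of another form.

Under UGC, the 2-convexity constant determines the best ratio up to a factor $O(\log^2L)$, and the threshold for $\ell_p$ balls with fixed $1<p<2$ is known asymptotically. We do not know whether the factor $\ln(2L)\ln(e\kappa)$ in Theorem 3 can be reduced to $O(\log L)$, which would be tight for the simplex.

## References

Arimoto, S. *An algorithm for computing the capacity of arbitrary discrete memoryless channels.* IEEE Transactions on Information Theory, 1972.

Baratchart, L., Berthod, M., & Pottier, L. *Optimization of positive generalized polynomials under $l^p$ constraints.* Journal of Convex Analysis, 1998.

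Bhaskara, A., & Vijayaraghavan, A. *Approximating matrix p-norms.* SODA, 2011.

Bhattiprolu, V., Lee, E., & Naor, A. *A framework for quadratic form maximization over convex sets through nonconvex relaxations.* STOC, 2021.

Birnbaum, B., Devanur, N., & Xiao, L. *Distributed algorithms via gradient descent for Fisher markets.* ACM Conference on Electronic Commerce, 2011.

Boyd, D. W. *The power method for $l^p$ norms.* Linear Algebra and its Applications, 1974.

Gautier, A., Hein, M., & Tudisco, F. *Computing the norm of nonnegative matrices and the log-Sobolev constant of Markov chains.* arXiv:2002.02447, 2020.

Håstad, J. *Some optimal inapproximability results.* Journal of the ACM, 2001.

Khot, S. *On the power of unique 2-prover 1-round games.* STOC, 2002.

Khot, S., Kindler, G., Mossel, E., & O'Donnell, R. *Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?* SIAM Journal on Computing, 2007.

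Kindler, G., Kolla, A., & Trevisan, L. *Approximation of non-boolean 2CSP.* SODA, 2016.

Leordeanu, M., & Hebert, M. *Efficient MAP approximation for dense energy functions.* ICML, 2006.

Lindenstrauss, J., & Tzafriri, L. *Classical Banach Spaces II.* Springer, 1979.

Manurangsi, P., Nakkiran, P., & Trevisan, L. *Near-optimal UGC-hardness of approximating Max k-CSP$_R$.* APPROX, 2016.

Mossel, E., O'Donnell, R., & Oleszkiewicz, K. *Noise stability of functions with low influences: invariance and optimality.* Annals of Mathematics, 2010.

Nelson, E. *The free Markoff field.* Journal of Functional Analysis, 1973.

Nesterov, Yu. *Global quadratic optimization via conic relaxation.* CORE Discussion Paper, 1998.

Objois, É., & Vladu, A. *Approximating $q\to p$ norms of non-negative matrices in nearly-linear time.* arXiv:2503.19553, 2025.

OpenAI. *The Unique Games Theorem.* Preprint, github.com/openai/math, September 2026.

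Thapper, J., & Živný, S. *The complexity of finite-valued CSPs.* Journal of the ACM, 2016.

Zhang, S. *Quadratic maximization and semidefinite relaxation.* Mathematical Programming, 2000.
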